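\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[vlined,linesnumbered,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xo}{X_\mathrm{obs}}
\newcommand{\Xf}{X_\mathrm{free}}
\newcommand{\xs}{x_\mathrm{init}}
\newcommand{\xg}{x_\mathrm{goal}}

\title{The Collision-Checking Complexity of Optimal Motion Planning among Smooth Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling-based motion planners learn about the obstacles only through a collision checker. Several of them converge to an optimal path, but the best possible speed of this convergence has not been known. This paper determines the optimal exponent for shortest paths in $\RR^d$, with $d$ fixed, among obstacles whose boundary can be touched from both sides by balls of a known radius. The resource is the worst-case number of collision checks; other computation is not restricted. First, it is shown that, up to a logarithmic factor, $\eps^{-(d-1)/2}$ checks are necessary and sufficient for a deterministic planner to come within $\eps$ of the optimal length. Second, the corresponding number for randomized planners is shown to be $\eps^{-\kappa_d+o(1)}$, where $\kappa_d=\max\{1/2,\,2(d-1)/5,\,(d-2)/2\}$. Thus randomization saves a polynomial factor in every dimension $d\ge3$, and the exponent changes form at $d=6$. Third, planners whose waypoints are independent uniform samples are shown to need $\Omega(\eps^{-3d/4})$ samples in the worst case, however they connect them. The randomized planner writes the cost of a taut path in terms of the integral of a support function, and estimates this integral for all competing paths from a shared multilevel sample of the obstacle boundary.
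\end{abstract}

\section{Introduction}

A motion planner has to move a robot from an initial state to a goal state without hitting an obstacle. In most applications the obstacles have no convenient description in the state space. The planner is instead given a collision checker, which reports whether a given point or segment is free. Calls to this procedure often dominate the running time, and they are the planner's only source of information about the environment.

If the path must also be nearly shortest, a basic question arises. How many collision checks are needed to find a path whose length is within $\eps$ of the optimum? The answer limits the rate of convergence of every planner that works in this way.

\subsection{Asymptotically Optimal Algorithms}

Probabilistic Roadmaps (PRMs)~\cite{prm} and Rapidly-exploring Random Trees (RRTs)~\cite{rrt} were designed to find feasible paths. Karaman and Frazzoli~\cite{kf10,kf11} began the systematic study of the cost of these paths. They showed that the RRT converges to a suboptimal solution, and they proposed the RRG, RRT$^*$ and PRM$^*$ algorithms as asymptotically optimal alternatives. A gap in the proof for RRT$^*$ was later found, and repaired for a larger connection radius~\cite{revisit}.

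It is argued in~\cite{kf10} that the RRG and RRT$^*$ are also optimal in computational complexity. That argument concerns the work per iteration, including the number of calls to the collision checker. It leaves open the work needed to reach a given accuracy.

\subsection{Rates of Convergence and the Role of Randomness}

Later work bounded the convergence of particular planners. For FMT$^*$ without obstacles, the probability of exceeding a fixed suboptimality with $n$ samples is $O(n^{-1/d+\rho})$ for any $\rho>0$~\cite{fmt}. Janson, Ichter and Pavone~\cite{jip} and Tsao, Solovey and Pavone~\cite{tsao} compare the PRM solution with the best path of a prescribed clearance. To come within $\eps$ of the true optimum, that clearance must in general be of order $\eps$, and these guarantees then call for at least order $\eps^{-d}$ samples. The use of obstacle curvature to compare with the true optimum is proposed as future work in~\cite{jip}. Safety certificates reduce the number of checks when distances to the obstacles are available~\cite{cert}. Lower bounds are known for roadmaps on a fixed sample set~\cite{tsao} and for search on a given graph~\cite{lazy}. They do not constrain a planner that chooses its queries freely.

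A related question, noted in~\cite{kf10}, is whether randomness is of any use. Within the PRM framework, deterministic low-dispersion samples have guarantees at least as good as those of independent random samples, both for feasibility~\cite{lbl} and for optimality~\cite{jip}.

\subsection{Statement of Contributions}

This paper answers both questions for Euclidean shortest paths among smooth obstacles. The smoothness condition is the obstacle spacing assumption of~\cite{kf10}, imposed on both sides of the boundary. The worst-case number of checks is $\eps^{-\kappa+o(1)}$, where $\kappa$ is as follows.

\begin{center}
\begin{tabular}{l|ccccc}
 & $d=2$ & $d=3$ & $d=4$ & $d=5$ & $d\ge6$\\ \hline
Deterministic planners & $1/2$ & $1$ & $3/2$ & $2$ & $(d-1)/2$\\
Randomized planners & $1/2$ & $4/5$ & $6/5$ & $8/5$ & $(d-2)/2$
\end{tabular}
\end{center}

The lower bounds hold for all adaptive planners, even with a single convex obstacle. The upper bounds use point checks only. To the best of our knowledge, these are the first matching bounds of this kind, and the first proof that randomization improves the best achievable rate. In contrast, planners whose waypoints are independent uniform samples have exponent at least $3d/4$. Randomness therefore helps, but not when it is used to draw uniform waypoints.

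The main contribution is the randomized upper bound, and several of its ingredients are classical. Locating a smooth boundary by bisection is standard in active learning~\cite{korostelev,castro}. Sampling the residual of a deterministic approximation goes back to Bakhvalov~\cite{bakhvalov}, and its multilevel form to Heinrich, Sindambiwe and Giles~\cite{heinrich,giles}. The closest earlier result is the complexity of parametric integration~\cite{heinrich}, which also has two regimes. The length of a shortest path, however, is a nonlinear, nonlocal and nonsmooth function of the obstacle. The new steps are an estimator for this function and a method that optimizes over paths without amplifying the estimation error. One lower bound uses the standard argument for finding a biased coin~\cite{mannor}.

The results have three limits. Only collision checks are counted, and no bound is claimed on the other computation of the planners. Constants depend on the dimension. The upper bounds do not cover obstacles with sharp edges.

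\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the notation and states the problem. Section~\ref{sec:alg} describes the two planners. Section~\ref{sec:analysis} states the upper and lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and ${\cal B}_{x,r}$ is the closed ball with center $x$ and radius $r$. Paths are parametrized by $[0,1]$, and primes denote derivatives. The norm of $L^2[0,1]$ is $\|\cdot\|_2$. The space ${\cal H}$ consists of the absolutely continuous functions on $[0,1]$, scalar or vector valued, that vanish at both ends and have a square-integrable derivative. Its inner product is $\langle u,v\rangle=\int u'\cdot v'$, and its norm is $\|u\|=\|u'\|_2$. Note that $\sup|u|\le\|u\|$.

The \emph{energy} of a path is $E(\sigma)=\frac12\|\sigma'\|_2^2$. The length of $\sigma$ is at most $\sqrt{2E(\sigma)}$, with equality at constant speed.

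The letters $C$ and $c$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the parameters $d,\delta,L$ below. The accuracy $\eps$ and the resolution $w$ are always small enough in terms of these parameters.

\subsection{Problem Formulation}

Fix $d\ge2$, $0<\delta\le1/2$ and $L\ge5$. An \emph{instance} consists of an open obstacle region $\Xo\subset\RR^d$ and two points $\xs,\xg$ of $\Xf=\RR^d\setminus\Xo$ that satisfy the two assumptions below. A path from $\xs$ to $\xg$ in $\Xf$ is \emph{feasible}, and $c^*$ is the least length of a feasible path.

\begin{assumption}[Two-sided Obstacle Spacing]\label{as:roll}
For every $p\in\partial\Xo$ there is a unit vector $\nu(p)$ such that the open ball of radius $\delta$ centered at $p+\delta\nu(p)$ lies in $\Xf$, and the one centered at $p-\delta\nu(p)$ lies in $\Xo$.
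\end{assumption}

\begin{assumption}[Endpoints]\label{as:ends}
The points $\xs$ and $\xg$ are at distance at least $\delta$ from $\Xo$ and at least $1$ from each other, and $c^*\le L$.
\end{assumption}

Every bounded region with $C^2$ boundary satisfies Assumption~\ref{as:roll} for some $\delta$. The obstacles need not be convex or connected. The signed distance to $\partial\Xo$, positive in the free space, is denoted by $s$.

\begin{problem}[Near-optimal planning]\label{prob}
Given $d,\delta,L,\xs,\xg$ and $\eps$, return an \emph{$\eps$-optimal} path, that is, a feasible polygonal path of length at most $c^*+\eps$. The set $\Xo$ is accessible only through the procedure ${\tt ObstacleFree}(x_1,x_2)$, which reports whether the segment $[x_1,x_2]$ lies in $\Xf$.
\end{problem}

A call to ${\tt ObstacleFree}$ is a \emph{check}, and a \emph{point check} if $x_1=x_2$. Let ${\cal N}^\mathrm{det}(\eps)$ be the least worst-case number of checks of a deterministic planner that solves Problem~\ref{prob} on every instance. Let ${\cal N}^\mathrm{ran}(\eps)$ be the least worst-case expected number of checks of a randomized planner that solves it with probability at least $2/3$ on every instance.

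\section{Algorithms}\label{sec:alg}

An instance with the given endpoints is \emph{consistent} if it would have produced all the answers received so far. Both planners use the following three procedures.

\emph{Survey:} ${\tt Survey}(x,w)$ checks the endpoints of every edge of the lattice $w\ZZ^d$ that lies in ${\cal B}_{x,10dw}$. Whenever the two answers differ, it bisects the edge until it has two points with different answers at distance at most $w^2$.

\emph{Map:} ${\tt Map}(w)$ goes through the scales $v=2^kw,\dots,2w,w$, starting at the largest one below a small constant. At scale $v$ it considers the points $x\in v\ZZ^d$ within distance $L+3+4\sqrt d\,v$ of $\xs$. It calls ${\tt Survey}(x,v)$ unless the earlier answers already imply $s(x)>2\sqrt d\,v$, or already imply $s(x)<-2\sqrt d\,v$.

\emph{Safe path:} ${\tt SafePath}$ considers the polygonal paths that are feasible in every consistent instance. It returns one whose length is within $\eps/2$ of their infimum, and it makes no checks.

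The deterministic planner calls ${\tt Map}(c\sqrt\eps)$ and then ${\tt SafePath}$.

The randomized planner, Algorithm~\ref{alg}, builds only a coarser map. It uses three more procedures, which are summarized here and defined precisely in the Appendix.

\emph{References:} ${\tt References}$ returns $\eps^{-O(1)}$ paths, one of which is close to a true optimal path. Near a reference $\gamma$, paths are written as $\gamma+Uy+zN$. Here $N(t)$ approximates the normal of the nearby obstacle, and the columns of $U(t)$ span its orthogonal complement. A \emph{candidate} is a pair $(\gamma,y)$. Its \emph{value} $\Lambda(y)$ is the energy obtained by choosing $z$ so that the path is pulled taut over the true obstacle.

\emph{Estimation:} ${\tt Estimate}$ approximates the values of polynomially many candidates to within $\bar\eps=\eps^{1-o(1)}$. It surveys a random set of boundary patches that becomes sparser as the resolution becomes finer. All candidates share this set.

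\emph{Improvement:} ${\tt Improve}({\cal L},r)$ calls ${\tt Estimate}$ once and replaces each candidate in the list ${\cal L}$ by a bounded number of new ones. If some $y$ was within $r$ of that of the optimal path, some new one is within $r/2$.

\begin{algorithm}
${\tt Map}(\eps^{2/5})$\;
${\cal L}\leftarrow\{(\gamma,0):\gamma\in{\tt References}\}$; $r\leftarrow r_0=C\eps^{2/5}$\;
\While{$r^2\ge\bar\eps$}{
${\cal L}\leftarrow{\tt Improve}({\cal L},r)$; $r\leftarrow r/2$\;
}
$(\gamma,y)\leftarrow$ the candidate with the least estimated value so far\;
Survey the boundary along $(\gamma,y)$ at resolution $\sqrt\eps$\;
\Return{${\tt SafePath}$}
\caption{The randomized planner}\label{alg}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\subsection{Deterministic Planners}

Two signed distance functions \emph{agree at resolution $w$} at a point if their values there differ by at most $Cw^2$, or if they have the same sign and both exceed $\sqrt d\,w$ in absolute value. The next lemma says that patches of width $w$ determine the boundary to within $O(w^2)$.

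\begin{lemma}\label{lem:map}
Let $s$ and $\tilde s$ belong to two instances that are consistent after the procedure in question.
\begin{enumerate}
\item[(i)] ${\tt Survey}(x,w)$ makes $O(\log(1/w))$ checks, and $s,\tilde s$ agree at resolution $w$ throughout ${\cal B}_{x,\sqrt d\,w}$.
\item[(ii)] ${\tt Map}(w)$ makes $O(w^{1-d}\log(1/w))$ checks. On ${\cal B}_{\xs,L+1}$, the truncations of $s$ and $\tilde s$ to $[-\delta,\delta]$ differ by at most $Cw^2$, and $|\nabla s-\nabla\tilde s|\le Cw$ wherever $|s|\le\delta/3$.
\end{enumerate}
\end{lemma}

No deterministic planner does essentially better than mapping the whole boundary.

\begin{theorem}\label{thm:det}
Under Assumptions~\ref{as:roll} and~\ref{as:ends},
$$
c\,\eps^{-(d-1)/2}\le{\cal N}^\mathrm{det}(\eps)\le C\,\eps^{-(d-1)/2}\log(1/\eps).
$$
\end{theorem}

\subsection{Randomized Planners}

Define
$$
\kappa_d=\max\Big\{\frac12,\ \frac{2(d-1)}5,\ \frac{d-2}2\Big\}.
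$$
The main result of the paper is the following upper bound.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:roll} and~\ref{as:ends}, Algorithm~\ref{alg}, run with $\eps/\log(1/\eps)$ in place of $\eps$, always returns a feasible path. This path is $\eps$-optimal with probability at least $1-\eps$. The algorithm makes only point checks, and their expected number is at most $\eps^{-\kappa_d-o(1)}$, uniformly over the instances.
\end{theorem}

The exponent cannot be lowered.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:roll} and~\ref{as:ends}, ${\cal N}^\mathrm{ran}(\eps)\ge c\,\eps^{-\kappa_d}/\log(1/\eps)$. This holds even if $\Xo$ is known to be a single smooth convex body.
\end{theorem}

Hence ${\cal N}^\mathrm{ran}(\eps)=\eps^{-\kappa_d+o(1)}$. For every $d\ge3$ one has $\kappa_d<(d-1)/2$, so no deterministic planner attains the optimal rate.

The three terms of $\kappa_d$ come from three tasks that appear in the proof of Theorem~\ref{thm:lower}. The first is to trace the boundary along the returned path. The second is to compare routes whose lengths differ only by the fluctuations of many small features. The third is to look at each distinct route at least once.

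\begin{remark}[Anytime Operation]
Run the planner of Theorem~\ref{thm:upper} with $\eps=2^{-i}$ for $i=i_0,i_0+1,\dots$, and keep the shortest path found. By Markov's inequality and the Borel--Cantelli lemma, almost surely all but finitely many runs succeed and use at most $i^2$ times their expected number of checks. Thus, on every instance, the length after $n$ checks is almost surely at most $c^*+n^{-1/\kappa_d+o(1)}$. For $d\ge6$ this error is $n^{-2/(d-2)+o(1)}$.
\end{remark}

\subsection{Planners with Independent Waypoints}

PRM$^*$ and FMT$^*$ with uniform sampling return paths through independent uniform samples. So do the RRG and RRT$^*$ when the steering distance is unbounded. The next theorem applies to all of them, with any connection rule.

\begin{theorem}\label{thm:iid}
Let $\Xo=\{x:x_1^2+x_2^2<1\}$, $\xg=(0,2,0,\dots,0)$ and $\xs=-\xg$. Draw $n$ independent uniform samples from $\Xf\cap[-3,3]^d$. The probability that some $\eps$-optimal path has all its interior vertices among the samples is at most $Cn^2\eps^{3d/2}$.
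\end{theorem}

Such planners therefore need $\Omega(\eps^{-3d/4})$ samples, which exceeds even ${\cal N}^\mathrm{det}(\eps)$ by a polynomial factor.

\section{Conclusion}\label{sec:concl}

For shortest paths among smooth obstacles in fixed dimension, this paper determined the exponent of the worst-case number of collision checks, for deterministic and for randomized planners. The two exponents differ in every dimension above two, and planners with independent uniform waypoints attain neither.

Three questions remain open. The first is whether the same exponents can be attained in total running time. The second is the complexity for obstacles with edges, where only the free side of Assumption~\ref{as:roll} holds. The third is the complexity under differential constraints.

\section*{Appendix}

\subsection*{Geometric Preliminaries}

The following facts are known (see~\cite{federer,canino}). A short proof is included for convenience. The \emph{contact set} of a feasible path is the set of times at which it lies on $\partial\Xo$.

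\begin{lemma}\label{lem:geo}
In every instance the following hold.
\begin{enumerate}
\item[(i)] $|s(x)-\nu(p)\cdot(x-p)|\le|x-p|^2/(2\delta)$ for all $x\in\RR^d$ and $p\in\partial\Xo$.
\item[(ii)] On $\{|s|\le\delta/2\}$, the gradient $\nabla s$ is a $C$-Lipschitz unit field. It equals $\nu$ at the nearest boundary point.
\item[(iii)] A constant-speed optimal path $\sigma$ has a Lipschitz derivative, and $\sigma''=-\mu\,\nu(\sigma)$ almost everywhere, where $0\le\mu\le C$ and $\mu=0$ off the contact set. Moreover, $|\sigma(t_1)-\sigma(t_2)|\ge c|t_1-t_2|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $s$ is 1-Lipschitz and equals $\pm\delta$ at $p\pm\delta\nu(p)$. Now use $|x-p\mp\delta\nu|\le\delta\mp\nu\cdot(x-p)+|x-p|^2/(2\delta)$.

(ii) Every free ball in Assumption~\ref{as:roll} is disjoint from every obstacle ball, which makes $\nu$ Lipschitz with constant $1/\delta$. The balls also show that $\partial\Xo$ and $\Xf$ have reach at least $\delta$, meaning that points at distance less than $\delta$ from either set have a unique nearest point in it. The projection onto such a set is $\delta/(\delta-r)$-Lipschitz on the points within distance $r<\delta$ of it~\cite[Theorem~4.8]{federer}. Finally, $\nabla s$ is $\nu$ composed with the projection onto $\partial\Xo$.

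(iii) Take two free points at a small distance $h$. By (ii), $s\ge-Ch^2$ on the segment between them. Projecting this segment onto $\Xf$ gives a free path of length at most $h+Ch^3$. Since $\sigma$ is shortest and has speed $c^*\ge1$, the last claim follows. It also follows that $|\sigma(t+u)-\sigma(t-u)|\ge2c^*u-Cu^3$ for small $u>0$. The parallelogram law then gives $|\sigma(t+u)-2\sigma(t)+\sigma(t-u)|\le Cu^2$, so $|\sigma''|\le C$.

The path $\sigma$ minimizes the energy among feasible paths. Let $\eta$ be Lipschitz, vanish at both ends, and satisfy $\nu(\sigma)\cdot\eta>0$ on the contact set. Then $\sigma+\lambda\eta$ is feasible for small $\lambda>0$, so $\int\sigma''\cdot\eta\le0$. By approximation this also holds when $\nu(\sigma)\cdot\eta\ge0$ on the contact set. Taking $\eta$ to be supported off the contact set, then tangential, and then normal gives the stated form of $\sigma''$.
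\end{proof}

By (i), the boundary is locally a Lipschitz graph. Hence a ball of bounded radius contains $O(w^{1-d})$ points of $w\ZZ^d$ with $|s|\le Cw$.

\subsection*{Proof of Lemma~\ref{lem:map}}

(i) There are $O(1)$ edges, so the count is clear. Let $\bar x\in{\cal B}_{x,\sqrt d\,w}$, and let $x_0$ be a lattice point nearest to $\bar x$. If $|s(\bar x)|$ and $|\tilde s(\bar x)|$ both exceed $\sqrt d\,w$, both signs are given by the answer at $x_0$.

Otherwise, say $|s(\bar x)|\le\sqrt d\,w$. On ${\cal B}_{x,10dw}$ the function $s$ is within $Cw^2$ of an affine function $A$ with unit gradient. Choose a coordinate vector $e_i$ with $|\partial_iA|\ge1/\sqrt d$. Consider the $d$ lattice lines in direction $e_i$ through $x_0$ and through $x_0+we_k$, $k\ne i$. On each of them $s$ changes sign within distance $4dw$ of the base point. Bisection therefore finds points $q_0$ and $q_k$ on these lines with $|s|,|\tilde s|\le w^2$.

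In particular, $\tilde s$ is also within $Cw^2$ of an affine function $\tilde A$ with unit gradient. The $d-1$ vectors $(q_k-q_0)/w=e_k+O(1)e_i$ are uniformly linearly independent, and their inner products with both gradients are $O(w)$. Hence $\tilde A=\pm A+O(w^2)$ on the ball. The sign is $+$, because the answers agree at a lattice point where $|A|\ge w$.

(ii) By (i) and the skipping rule, after scale $v$ all consistent instances agree at resolution $v$ within distance $L+3+3\sqrt d\,v$ of $\xs$. Suppose that a point $x$ considered at scale $v/2$ has $|s(x)|>2\sqrt d\,v$. Then every consistent $\tilde s$ has the strict sign of $s(x)$ throughout ${\cal B}_{x,\sqrt d\,v}$, so $x$ is skipped. Thus scale $v/2$ makes $O(v^{1-d})$ surveys, and summing over the scales gives the count.

At the end, inside ${\cal B}_{\xs,L+3}$, each boundary point of one instance is within $Cw^2$ of the boundary of the other, and the signs agree where $|s|>Cw^2$. This gives the bound on the truncated distances on ${\cal B}_{\xs,L+2}$. The gradient bound follows from difference quotients with step $w$ and Lemma~\ref{lem:geo}(ii). \qed

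\subsection*{Proof of Theorem~\ref{thm:det}}

\subsubsection*{Upper bound}
Run ${\tt Map}(w)$, and let $\sigma$ be a true optimal path. Let $b(t)\in[0,1]$ be a $C$-Lipschitz function that equals $1$ where $s(\sigma)\le\delta/4$ and $0$ where $s(\sigma)\ge\delta/2$. The path $\sigma+Aw^2b\,\nabla s(\sigma)$ has $s\ge Aw^2$ throughout. For a large constant $A$, Lemma~\ref{lem:map}(ii) shows that it has clearance at least $w^2$ in every consistent instance. Its length is at most $c^*+Cw^2$. A fine inscribed polygon is no longer, and it is feasible in every consistent instance. Hence ${\tt SafePath}$ is $\eps$-optimal when $w=c\sqrt\eps$.

\subsubsection*{Construction of the hard instances}
Let $\xg=(0,\dots,0,2)$ and $\xs=-\xg$. Write points as $\rho\,(u\cos\vartheta,\sin\vartheta)$, where $u$ is a unit vector of $\RR^{d-1}$. If the obstacle is the open unit ball, the optimal length is $c_0=2\sqrt3+\pi/3<4.52$. It is attained along every meridian, with contact for $|\vartheta|\le\pi/6$.

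Fix a small $w$. Choose $M=\Theta(w^{2-d})$ unit vectors $u_i$ at mutual distance at least $3w$, and $K=\Theta(1/w)$ angles $\vartheta_k\in[-1/5,1/5]$ spaced $3w$ apart. Let $\psi:\RR\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to $1$ near $0$. For a small constant $a>0$, define \emph{pocket} $(i,k)$ by
$$
1-aw^2\,\psi\Big(\frac{\vartheta-\vartheta_k}w\Big)\,\psi\Big(\frac{|u-u_i|}w\Big)\le\rho<1 .
$$
The pockets with a given $i$ form \emph{lane} $i$. For $b\in\{0,1\}^{M\times K}$, the obstacle is the open unit ball minus the pockets with $b_{ik}=1$.

The radial function of this obstacle is within $Ca$ of $1$ in the $C^2$ norm. For small $a$ the obstacle is therefore convex, with principal curvatures at most $2$. By Blaschke's rolling theorem~\cite{blaschke}, a ball of radius $1/2$ rolls freely inside such a body. So both assumptions hold.

\begin{lemma}\label{lem:hard}
There is a number $g=\Theta(w^3)$ such that the following hold for every $b$.
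\begin{enumerate}
\item[(i)] The answer to a check depends on at most one bit of $b$, and the check determines which.
\item[(ii)] A feasible path that enters exactly $k$ pockets, all in one lane, has length at least $c_0-gk$. A feasible path that enters two lanes has length more than $c_0$.
\item[(iii)] $c^*=c_0-g\max_i\sum_kb_{ik}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A segment that meets $\{\rho<1-aw^2\}$ always collides. Any other segment meets the unit ball in a piece of length at most $2\sqrt{2a}\,w<w/2$. Distinct pockets are at least $w/2$ apart.

(ii) In a meridian half-plane, a pocket of full depth changes the unit circle to $\rho=1-aw^2\psi((\vartheta-\vartheta_k)/w)$. This shortens the circle by
$$
g=\int\big(1-\sqrt{\rho^2+\rho'^2}\big)\,d\vartheta=aw^3\!\int\psi+O(a^2w^3).
$$
The planar profile with $k$ such pockets is convex, so the shortest path around it has length $c_0-gk$. Let $R=\rho\cos\vartheta$ be the distance to the axis. The map $x\mapsto(R,x_d)$ does not increase length, and it sends a feasible path to a planar path that avoids the profile with the pockets entered. This proves the first claim. It also shows that the image of every feasible path has length $\ell\ge c_0-gK\ge c_0-Caw^2$.

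Suppose that the path enters two lanes. If $R\ge1/2$ between the two visits, then $\int R|u'|\ge w/2$. By Minkowski's inequality the length is at least $\sqrt{\ell^2+w^2/4}$, which exceeds $c_0$ for small $a$. Otherwise, note that pockets have $R\ge0.9$ and are at distance at least $1.9$ from both endpoints. The length is then at least $2(1.9+0.4)>c_0$.

(iii) The bound in (ii) is attained along the meridian $u_i$ of the best lane.
\end{proof}

\subsubsection*{Lower bound}
Choose $w=C\sqrt\eps$ so that $gK/2>\eps$. Suppose that a correct deterministic planner makes fewer than $MK/2$ checks when $b=0$. Then some lane has at least $K/2$ unread bits. Setting these to $1$ changes no answer, so the planner returns the same path, whose length is at least $c_0$. The optimum is now at most $c_0-gK/2$, a contradiction. Finally, $MK=\Theta(\eps^{-(d-1)/2})$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

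Throughout this proof,
$$
\alpha=\eps^{1/5},\qquad J=\big\lceil\sqrt{\log(1/\eps)}\,\big\rceil,\qquad w_j=\eps^{\frac25+\frac j{10J}}\quad(0\le j\le J).
$$
Thus $w_0=\alpha^2$ and $w_J=\sqrt\eps$. The call ${\tt Map}(w_0)$ has been made, and $\sigma$ is a true optimal path of constant speed. It will be shown that Algorithm~\ref{alg} has error $O(J\eps)$ with probability at least $1-\eps$. Replacing $\eps$ by $\eps/\log(1/\eps)$ then gives the theorem.

\subsubsection*{Outline of the proof}
First, the coarse map yields polynomially many references, one of which is within $O(\alpha^2)$ of $\sigma$. Second, in coordinates around a reference, the value of a candidate is the energy of a least concave majorant, and hence an integral over slopes. Third, the slopes that touch the obstacle in any one region have small total measure. This allows the integral to be estimated from a sparse random set of regions. Fourth, near $\sigma$ the value is a quadratic function of $y$ up to an error of bounded trace. Finite differences then locate the best $y$ with no loss from the large number of its coordinates.

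\subsubsection*{Construction of the references}
Consider all constant-speed optimal paths of all instances that are consistent after ${\tt Map}(w_0)$. For a large constant $K_0$, classify them by the cells of $w_0\ZZ^d$ that contain their positions at the times $i/K_0$. There are $\eps^{-O(1)}$ classes, and ${\tt References}$ returns one path from each. A consistent instance in which a reference $\gamma$ is optimal is fixed and called its \emph{model}. The quantities $s,\nu,\mu$ of the model are written $s_0,\nu_0,\mu_0$. The reference in the class of $\sigma$ is called \emph{correct}.

\begin{lemma}\label{lem:ref}
The correct reference satisfies $\|\sigma-\gamma\|\le C\alpha^2$.
\end{lemma}

\begin{proof}
Let $\eta=\sigma-\gamma$. By Lemma~\ref{lem:geo}(iii),
$$
\|\eta\|^2=\int\mu\,\nu(\sigma)\cdot\eta-\int\mu_0\,\nu_0(\gamma)\cdot\eta .
$$
By Lemma~\ref{lem:map}(ii), both $s(\gamma)$ and $s_0(\sigma)$ are at least $-Cw_0^2$. Lemma~\ref{lem:geo}(i) then bounds $\nu(\sigma)\cdot\eta$ and $-\nu_0(\gamma)\cdot\eta$ from above by $C(w_0^2+|\eta|^2)$ on the respective contact sets. So $\|\eta\|^2\le C(w_0^2+\|\eta\|_2^2)$. Also $\sup|\eta|\le\sqrt d\,w_0+\|\eta\|/\sqrt{K_0}$. The claim follows when $K_0$ is large.
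\end{proof}

\subsubsection*{Construction of the coordinates}
Fix any reference $\gamma$, and put $D(t)=\min\{s_0(\gamma(t)),\delta\}$. The unit vector $\nabla s_0(\gamma(t))$ is Lipschitz on the closed set $\{D\le\delta/4\}$. Extend it along great circles across the gaps of this set, and by constants beyond it. Mollify at scale $\alpha$ and normalize. The result is a smooth unit field $N$ with
$$
|N'|\le C,\qquad|N''|\le C/\alpha,\qquad|N-\nabla s_0(\gamma)|\le C\alpha\ \text{ on }\{D\le\delta/4\}.
$$
Let the columns of the $d\times(d-1)$ matrix $U(t)$ be a parallel orthonormal frame of $N(t)^\perp$. With $\omega=U^{\sf T}N'$, this means
\begin{equation}\label{eq:frame}
N'=U\omega,\qquad U'=-N\omega^{\sf T},\qquad|\omega|\le C,\qquad|\omega'|\le C/\alpha .
\end{equation}

Let $D(t)\le\delta/4$, $|y|\le\alpha$ and $|z+D|\le\delta/2$, and put $x=\gamma+Uy+zN$. If $p$ is the boundary point of the model nearest to $\gamma(t)$, then
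$$
\nu_0(p)\cdot(x-p)=z+D+O(\alpha^2),\qquad|x-p|\le|z+D|+C\alpha .
$$
By Lemmas~\ref{lem:geo}(i) and~\ref{lem:map}(ii), $|s(x)-(z+D)|\le|z+D|/2+C\alpha^2$. In the range $|z+D|\le C\alpha^2$ one has $|\nabla s(x)-N|\le C\alpha$, so $s$ increases with $z$ there. Hence $s(x)$ vanishes at exactly one height $z=\bar H(t,y)=-D+O(\alpha^2)$. Elsewhere it has the sign of $z-\bar H$, and $|s(x)|\ge c|z-\bar H|$. At the boundary point $P=\gamma+Uy+\bar HN$, implicit differentiation gives
$$
\nabla_y\bar H=-\frac{U^{\sf T}\nu(P)}{N\cdot\nu(P)},\qquad
\partial_t\bar H=-\frac{\nu(P)\cdot(\gamma'+U'y+\bar HN')}{N\cdot\nu(P)},\qquad\text{where }|\nu(P)-N|\le C\alpha .
$$

Let $\chi(t)\in[0,1]$ be a cutoff with two bounded derivatives, equal to $1$ where $D\le\delta/8$ and to $0$ where $D\ge\delta/5$. Put $H=\chi\bar H-(1-\chi)\delta/8$. For $|y|\le\alpha$ this function has the following properties.
\begin{enumerate}
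\item[(H1)] $H\le C\alpha^2$ everywhere, $H\ge-C\alpha^2$ where $D=0$, and $H<-\delta/9$ where $\chi<1$. The last case includes all times within $c$ of $0$ or $1$.
\item[(H2)] For $|z|\le\delta/10$, the point $\gamma+Uy+zN$ is free if and only if $z\ge H(t,y)$. Where $\chi<1$, it has clearance at least $c$.
\item[(H3)] $|\nabla_yH|\le C\alpha$, and both $\nabla_yH$ and $\partial_tH$ are $C$-Lipschitz in $y$.
\end{enumerate}
The same construction, with the same $N,U,\chi$, applies to any consistent instance in place of the true one.

\subsubsection*{Candidates and their values}
Let $S\subset{\cal H}$ be the space of $\RR^{d-1}$-valued combinations of $\sin(\pi kt)$ with $1\le k\le m=\lceil\alpha^{-3/2}\rceil$. A \emph{candidate} is a pair $(\gamma,y)$ with $y\in S$ and $\|y\|\le C_*\alpha^{5/4}$. The constant $C_*$ is fixed in the proof of Lemma~\ref{lem:improve}. By the Cauchy--Schwarz inequality,
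\begin{equation}\label{eq:bern}
|y|\le\|y\|\le\alpha,\qquad|y'|\le Cm^{1/2}\|y\|\le C\sqrt\alpha,\qquad|y''|\le Cm^{3/2}\|y\|\le C/\alpha .
\end{equation}
Write $\gamma_y=\gamma+Uy$ and $G(t)=H(t,y(t))$. On the support of $\chi$, let $P(t)=\gamma_y+\bar H(t,y(t))N$, and let $P_0(t)$ be the corresponding point for the model. The planner knows $P_0$, and $|P-P_0|\le Cw_0^2$. The value of the candidate is
$$
\Lambda(y)=\min\{E(\gamma_y+zN):z\in{\cal H},\ z\ge G\}.
$$

\begin{lemma}\label{lem:sound}
For every candidate, $|G'|,|G''|,|P'|\le C$, and the minimizing $z$ has $\|z\|\le C\alpha$. In particular, the minimizing path is feasible.
\end{lemma}

\begin{proof}
By~\eqref{eq:frame} and~\eqref{eq:bern}, $|\gamma_y''|\le C/\alpha$, while
$$
F:=N\cdot\gamma_y''=N\cdot\gamma''-\omega\cdot y'-(\omega\cdot y)'
$$
is bounded. Likewise $|N''|\le C/\alpha$, while $N\cdot N''=-|\omega|^2$ is bounded. Since $\nu(P)=N+O(\alpha)$, both $\nu(P)\cdot\gamma_y''$ and $\nu(P)\cdot N''$ are bounded. Differentiating $s(P(t))=0$ once bounds $G'$ and $P'$. Differentiating it again gives $|\nu(P)\cdot P''|\le C$ almost everywhere, and hence bounds $G''$.

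Integration by parts gives
\begin{equation}\label{eq:vert}
E(\gamma_y+zN)-E(\gamma_y)=\frac12\int(z'^2+|\omega|^2z^2)-\int Fz .
\end{equation}
For $z=\max\{G,0\}$ one has $0\le z\le C\alpha^2$ and $\int z'^2=-\int zG''\le C\alpha^2$. So the minimum of~\eqref{eq:vert} is at most $C\alpha^2$. On the other hand, for every $z\ge G$, property (H1) gives
$$
-\int Fz=\int\mu_0\,(N\cdot\nu_0)\,z+\int(\omega\cdot y')z-\int(\omega\cdot y)z'\ge-C\alpha^2-C\alpha\|z\| .
$$
The minimizer therefore has $\|z\|\le C\alpha$. Feasibility follows from (H2).
\end{proof}

\subsubsection*{The value as an integral over slopes}
Fix a candidate. Let $z_0$ be the unconstrained minimizer of~\eqref{eq:vert}, so that $-z_0''+|\omega|^2z_0=F$. Let $\varphi$ solve $\varphi''=|\omega|^2\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$, and put $\tau(t)=\int_0^t\varphi^{-2}$. These functions have two bounded derivatives, and $1\le\varphi\le C$. The planner knows them, and it knows $E_0=E(\gamma_y+z_0N)$.

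The substitution $z=z_0+\varphi u$ turns the energy into $E_0+\frac12\int(du/d\tau)^2\,d\tau$, and the constraint into
$$
u\ge f:=(G-z_0)/\varphi .
$$
The minimizer $\hat f$ is the taut string: the least function that is concave in $\tau$, lies above $f$, and vanishes at both ends. For a slope $\theta\in\RR$, put
$$
h_\emptyset(\theta)=\max\{0,-\theta\tau(1)\},\qquad
h(\theta)=\max_t(\hat f-\theta\tau)=\max\Big\{h_\emptyset(\theta),\ \max_t(f-\theta\tau)\Big\}.
$$
By concavity, $h-h_\emptyset$ equals $\int(d\hat f/d\tau-\theta)_+\,d\tau$ for $\theta\ge0$, and $\int(\theta-d\hat f/d\tau)_+\,d\tau$ for $\theta\le0$. Integrating over $\theta$ gives
\begin{equation}\label{eq:cauchy}
\Lambda(y)=E_0+\int\big(h(\theta)-h_\emptyset(\theta)\big)\,d\theta .
\end{equation}
This is an analogue of Cauchy's formula for the perimeter of a convex set.

The function $f$ has two bounded derivatives, and $f\le-c$ within distance $c$ of both ends. So the integrand vanishes outside a fixed interval $[-C,C]$. From now on $\theta$ is restricted to that interval.

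\subsubsection*{Approximations at each level}
For $j\ge1$ and $t$ in the support of $\chi$, let $x_j(t)$ be the point of $w_j\ZZ^d$ nearest to $P_0(t)$. Since $w_0^2=o(w_J)$, the point $P(t)$ lies within $\sqrt d\,w_j$ of $x_j(t)$. By Lemma~\ref{lem:map}(i), the answers to ${\tt Map}(w_0)$ and ${\tt Survey}(x_j(t),w_j)$ determine $f(t)$ to within $\Delta_j=Cw_j^2$. Let $f_j(t)$ be the infimum of the values allowed by these answers. Let $f_0$ be computed from the model, and let $f_j=f$ where $\chi=0$. Then $|f_j-f|\le\Delta_j$ for $0\le j\le J$.

Starting from $I_0(\theta)=\eps\ZZ\cap[0,1]$, define
\begin{align*}
h_j(\theta)&=\max\Big\{h_\emptyset(\theta),\ \max_{t\in I_j(\theta)}\big(f_j(t)-\theta\tau(t)\big)\Big\},\\
I_{j+1}(\theta)&=\big\{t\in I_j(\theta):f_j(t)-\theta\tau(t)\ge h_j(\theta)-2\Delta_j\big\}.
\end{align*}
None of these objects is random. Computing $h_j(\theta)$ and $I_{j+1}(\theta)$ requires level-$j$ surveys only for the times in $I_j(\theta)$. If $I_j(\theta)$ is empty, then $h_j=h_{j-1}=h_\emptyset$ at $\theta$.

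Restricting $t$ to $I_0$ changes $h$ by $O(\eps)$. If the maximum of $f-\theta\tau$ over $I_0$ exceeds $h_\emptyset$, then by induction a maximizing point belongs to every $I_j$. It follows that
\begin{equation}\label{eq:near}
|h_j-h|\le Cw_j^2,\qquad\text{and}\qquad f(t)-\theta\tau(t)\ge h(\theta)-Cw_{j-1}^2\quad\text{for }t\in I_j(\theta),\ j\ge1 .
\end{equation}

Let $t\in I_j(\theta)$ with $j\ge1$. By~\eqref{eq:near}, $\hat f(t)-f(t)\le Cw_0^2$. By Lemma~\ref{lem:sound} and (H1), $t$ then lies in the set
$$
Z=\{t:|G(t)|\le C\alpha\}.
$$
On $Z$ one has $\chi=1$, and $Z$ is at distance at least $c$ from both ends.

If $j\ge1$ and $I_j(\theta)$ is nonempty, define the \emph{level-$j$ label} of $\theta$ to be the triple $(j,\ell,Q)$. Here $\ell$ is the smallest of $w_{j-1},2w_{j-1},4w_{j-1},\dots$ that is at least the diameter of $I_j(\theta)$, and $Q$ is the cell of $\ell\ZZ^d$ that contains $P_0(\min I_j(\theta))$. A label refers to a region of space, so different candidates can share it.

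\begin{lemma}\label{lem:label}
For every candidate, the slopes that have a given level-$j$ label form a set of measure at most $Cw_{j-1}$.
\end{lemma}

\begin{proof}
Since $G\le C\alpha^2$ everywhere and $|G''|\le C$, one has $|G'|\le C\sqrt\alpha$ on $Z$. So $G$ is $C\sqrt\alpha$-Lipschitz on $Z$: use Taylor's formula for times closer than $\sqrt\alpha$, and $|G|\le C\alpha$ otherwise. With~\eqref{eq:bern}, this shows that $P-\gamma=Uy+GN$ is $C\sqrt\alpha$-Lipschitz on $Z$. By Lemma~\ref{lem:geo}(iii),
\begin{equation}\label{eq:bilip}
c|t_1-t_2|\le|P(t_1)-P(t_2)|\le C|t_1-t_2|\qquad(t_1,t_2\in Z).
\end{equation}
Put $w=w_{j-1}$. By~\eqref{eq:bilip}, all sets $I_j(\theta)$ with label $(j,\ell,Q)$ lie in a single interval of length $C\ell$.

Suppose that $\ell=w$. The function $f-\theta\tau$ is at most $h(\theta)$ and has a bounded second derivative. So~\eqref{eq:near} gives $|f'(t)-\theta\tau'(t)|\le Cw$ for $t\in I_j(\theta)$. As $f'/\tau'$ is Lipschitz, $\theta$ is confined to an interval of length $Cw$.

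Suppose that $\ell>w$. Then $I_j(\theta)$ has diameter more than $\ell/2$. Its convex hull contains one of $O(1)$ fixed intervals $[t_1,t_2]$ of length $\ell/4$. By~\eqref{eq:near} and concavity, $h(\theta)-Cw^2\le\hat f-\theta\tau\le h(\theta)$ on the hull. Hence $\theta$ is within $Cw^2/\ell\le Cw$ of $(\hat f(t_2)-\hat f(t_1))/(\tau(t_2)-\tau(t_1))$.
\end{proof}

\subsubsection*{The procedure ${\tt Estimate}$}
Let $q=\eps^{1/(2J)}$ and $p_j=q^{j-1}=w_{j-1}^5/\eps^2$. Toss an independent coin for every possible label. Level-1 coins always succeed, and the others succeed with probability $q$. Let $A_j(\theta)=1$ if $I_j(\theta)$ is nonempty and the coins of the labels of $\theta$ at levels $1,\dots,j$ all succeed. Otherwise let $A_j(\theta)=0$. Put
$$
\widehat\Lambda=E_0+\int(h_0-h_\emptyset)\,d\theta+\sum_{j=1}^J\frac1{p_j}\int A_j\,(h_j-h_{j-1})\,d\theta .
$$
This is computed level by level. At level $j$, the planner surveys $x_j(t)$ only if $t\in I_j(\theta)$ for some $\theta$ with $A_j(\theta)=1$. The same coins are used for all candidates. The procedure ${\tt Estimate}$ repeats this with $C\log(1/\eps)$ fresh families of coins and returns the median for each candidate.

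\begin{lemma}\label{lem:est}
Given $\eps^{-O(1)}$ candidates, ${\tt Estimate}$ returns all their values to within $\bar\eps=CJ\eps$ with probability at least $1-\eps^2$. Its expected number of checks is at most $\eps^{-\kappa_d-o(1)}$.
\end{lemma}

\begin{proof}
The expectation of $\widehat\Lambda$ is $E_0+\int(h_J-h_\emptyset)\,d\theta$. By~\eqref{eq:cauchy} and~\eqref{eq:near}, it is within $C\eps$ of $\Lambda(y)$.

If two slopes share no label up to level $j$, their variables $A_j$ are independent. If the last level up to $j$ at which they share a label is $i$, the covariance is at most $p_j^2/p_i$. By Lemma~\ref{lem:label}, the pairs of slopes that share a level-$i$ label have measure at most $Cw_{i-1}$. Also $|h_j-h_{j-1}|\le Cw_{j-1}^2$. So the $j$th term of the sum has variance at most
$$
Cw_{j-1}^4\sum_{i\le j}\frac{w_{i-1}}{p_i}=C\eps^2\sum_{i\le j}\Big(\frac{w_{j-1}}{w_{i-1}}\Big)^4\le C\eps^2 .
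$$
Thus $\widehat\Lambda$ has standard deviation at most $CJ\eps$. The accuracy claim follows from Chebyshev's inequality, a Chernoff bound for the median, and a union bound over the candidates.

For the cost, fix one family of coins. Only $O(w_j^{1-d})$ lattice points can be surveyed at level $j$, since they lie within $Cw_j$ of the boundary. Suppose that such a point $x$ is surveyed, on behalf of any candidate. The sets $I_i(\theta)$ are nested. So by~\eqref{eq:bilip}, for each $i\le j$ some label $(i,\ell,Q)$ with $Q$ within distance $C\ell$ of $x$ has a successful coin. There are $O(\log(1/\eps))$ such labels at each level, and they do not depend on the candidate. By independence across levels, $x$ is surveyed with probability at most $(C\log(1/\eps))^jp_j$.

Since $p_j=w_j^5/(q\eps^2)$, the expected number of level-$j$ surveys is at most
$$
(C\log(1/\eps))^J\,q^{-1}\,w_j^{6-d}\,\eps^{-2}.
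$$
The first two factors are $\eps^{-o(1)}$. The rest is monotone in $j$. It equals $\eps^{-2(d-1)/5}$ at $j=0$ and $\eps^{-(d-2)/2}$ at $j=J$. The numbers of levels, of coin families and of checks per survey are at most logarithmic.
\end{proof}

\subsubsection*{Expansion of the value near the optimum}
For a reference $\gamma$ and $v\in{\cal H}$, let $Wv(t)=\int_0^t\omega\cdot v'$. The planner knows the quadratic form
$$
T(v)=C_1\big(\alpha^2\|v\|^2+\|v\|_2^2+\|Wv\|_2^2\big),
$$
where $C_1$ is the constant of the next lemma. For the correct reference, write $\sigma=\gamma+Uy^*+z^*N$.

\begin{lemma}\label{lem:exp}
For the correct reference, $\|y^*\|\le r_0:=C\alpha^2$, and $y^*$ is within $C\sqrt\eps$ of $S$ in ${\cal H}$. For every candidate $(\gamma,y)$ with this reference, and $v=y-y^*$,
$$
\Big|\Lambda(y)-E(\sigma)-\tfrac12\|v\|^2\Big|\le T(v).
$$
The constants here, including $C_1$, do not depend on $C_*$.
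\end{lemma}

\begin{proof}
Let $\eta=\sigma-\gamma$, so that $y^*=U^{\sf T}\eta$. Lemma~\ref{lem:ref} gives the first claim, and clearly $|{y^*}'|\le C$. On the contact set of $\sigma$ one has $D\le C\alpha^2$, hence $\chi=1$ and $|\nu(\sigma)-N|\le C\alpha$. So Lemma~\ref{lem:geo}(iii) gives $|U^{\sf T}\sigma''|\le C\alpha$, and likewise $|U^{\sf T}\gamma''|\le C\alpha$. Since $|U''|\le C/\alpha$,
$$
\|{y^*}''\|_2\le\|U^{\sf T}\eta''\|_2+C\|\eta\|+C\|\eta\|_2/\alpha\le C\alpha .
$$
Truncating the sine series of $y^*$ therefore leaves an error of at most $C\alpha/m\le C\sqrt\eps$ in ${\cal H}$.

For $z\in{\cal H}$, put $u=z-z^*$ and $\zeta=Uv+uN$. By~\eqref{eq:frame} and Lemma~\ref{lem:geo}(iii),
\begin{equation}\label{eq:exp}
E(\gamma_y+zN)-E(\sigma)=\tfrac12\|v'+u\omega\|_2^2+\tfrac12\|u'-\omega\cdot v\|_2^2+\int\mu\,\nu(\sigma)\cdot\zeta .
\end{equation}
Let $u_1=H(t,y)-H(t,y^*)$. By (H3),
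$$
|u_1|\le C\alpha|v|,\qquad|u_1'|\le C\alpha|v'|+C|v| .
$$
On the contact set, $z^*=H(t,y^*)$, so $\sigma+Uv+u_1N$ is a boundary point. Lemma~\ref{lem:geo}(i) gives there
\begin{equation}\label{eq:contact}
|\nu(\sigma)\cdot(Uv+u_1N)|\le C|v|^2 .
\end{equation}

By (H2), $z^*\ge H(t,y^*)$ everywhere. So $z=z^*+u_1$ satisfies $z\ge G$. Substituting it into~\eqref{eq:exp} gives
$$
\Lambda(y)-E(\sigma)\le\tfrac12\|v\|^2+C\big(\alpha^2\|v\|^2+\|v\|_2^2\big).
$$

For the lower bound, take any $z\ge G$. On the contact set $u\ge u_1$ and $\nu(\sigma)\cdot N>0$. By~\eqref{eq:contact}, the last term of~\eqref{eq:exp} is at least $-C\|v\|_2^2$. Put $b=u'-\omega\cdot v$. Since $\int u\,\omega\cdot v'=-\int u'\,Wv$, the first two terms of~\eqref{eq:exp} add up to at least
$$
\tfrac12\|v\|^2-\int(b+\omega\cdot v)\,Wv+\tfrac12\|b\|_2^2\ \ge\ \tfrac12\|v\|^2-C\big(\|v\|_2^2+\|Wv\|_2^2\big).
$$
This completes the proof.
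\end{proof}

\subsubsection*{The procedure ${\tt Improve}$}
Let $K_1$ be a large constant. For each reference, let $S_0$ consist of those $v\in S$ for which $v$ and $Wv$ vanish at all times $i/K_1$. Its orthogonal complement $S_1$ in $S$ has dimension at most $dK_1$. Take an orthonormal basis $(e_k)$ of $S_0$, and put
$$
\lambda_k=T(e_k)+\frac1{K_1\dim S},\qquad t_k=\frac r{\sqrt{\lambda_k}} .
$$
The procedure ${\tt Improve}({\cal L},r)$ estimates the values at $y$ and at all $y\pm t_ke_k$, for every $(\gamma,y)\in{\cal L}$. Let $g_k$ be the estimate at $y+t_ke_k$ minus the estimate at $y-t_ke_k$, divided by $2t_k$. The procedure replaces $y$ by the functions
$$
y-\sum_kg_ke_k-\xi,
$$
where $\xi$ ranges over an $(r/8)$-net, of bounded size, of the ball of radius $r$ in $S_1$. Functions of norm more than $2r_0$ are discarded.

\begin{lemma}\label{lem:improve}
The constants $K_1$ and $C_*$ can be chosen so that the following holds. Let $\sqrt{\bar\eps}\le r\le r_0$, and let all entries of ${\cal L}$ have $\|y\|\le2r_0$. Then every pair passed to ${\tt Estimate}$ is a candidate. Suppose further that the estimates are accurate to $\bar\eps$, and that ${\cal L}$ contains the correct reference with some $y$ satisfying $\|y-y^*\|\le r$. Then the new list contains such an entry with $r/2$ in place of $r$.
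\end{lemma}

\begin{proof}
For each $t$, both $e_k(t)$ and $We_k(t)$ are integrals of $e_k'$ against bounded weights over one interval of length at most $1/K_1$. Bessel's inequality gives $\sum_k(|e_k(t)|^2+|We_k(t)|^2)\le C/K_1$. Since $\alpha^2\dim S\le C\sqrt\alpha$,
$$
\sum_k\lambda_k\le C\big(\sqrt\alpha+1/K_1\big).
$$
Let $v=y-y^*$, so that $T(v)\le Cr^2$. Lemma~\ref{lem:exp} and the parallelogram law for $T$ give
$$
|g_k-\langle v,e_k\rangle|\le\frac{T(v)+t_k^2T(e_k)+\bar\eps}{t_k}\le Cr\sqrt{\lambda_k}.
$$
The constants in these two displays depend on neither $K_1$ nor $C_*$. Fix $K_1$ so large that $\sum_kg_ke_k$ is within $r/8$ of the projection of $v$ onto $S_0$. Every function passed to ${\tt Estimate}$ has norm at most $2r_0+r_0\sqrt{K_1\dim S}=O(\alpha^{5/4})$, and this bound fixes $C_*$.

Some $\xi$ is within $r/8$ of the projection of $v$ onto $S_1$. By Lemma~\ref{lem:exp}, the component of $v$ orthogonal to $S$ has norm at most $C\sqrt\eps\le r/4$. For this $\xi$ the new function is within $r/2$ of $y^*$, so it is not discarded.
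\end{proof}

\subsubsection*{Completion of the proof}
Algorithm~\ref{alg} runs $O(\log(1/\eps))$ rounds, and each multiplies the size of the list by a bounded factor. So every call to ${\tt Estimate}$ has $\eps^{-O(1)}$ candidates, and these are independent of its fresh coins. By Lemma~\ref{lem:est}, all estimates are accurate with probability at least $1-\eps$. Assume that they are.

By Lemmas~\ref{lem:exp} and~\ref{lem:improve}, the last round evaluates the correct reference with some $y$ satisfying $\|y-y^*\|^2\le4\bar\eps$. This candidate has value at most $E(\sigma)+C\bar\eps$. Hence so does the selected candidate $(\gamma,y)$, with a larger constant.

The planner now calls ${\tt Survey}(x_J(t),w_J)$ for all $t$ in the support of $\chi$. Since $|P'|\le C$, these are $O(\eps^{-1/2})$ distinct surveys. Afterwards every consistent instance has its function $G$ within $C\eps$ of the true one.

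Let $z$ attain $\Lambda(y)$, and let $A$ be a large constant. The support of $\chi$ stays away from both ends. So, by Lemma~\ref{lem:sound} and the construction of $H$, the path
$$
\gamma_y+\big(z+A\eps\,t(1-t)\big)N
$$
has clearance at least $c\eps$ in every consistent instance. Its energy is at most $\Lambda(y)+C\eps$, so its length is at most $\sqrt{(c^*)^2+C\bar\eps}\le c^*+CJ\eps$. A fine inscribed polygon shows that ${\tt SafePath}$ has error $O(J\eps)$.

Whatever the coins show, some polygonal path is feasible in all instances consistent with ${\tt Map}(w_0)$, by the proof of Theorem~\ref{thm:det}. So the output always exists and is feasible.

The map costs $O(\eps^{-2(d-1)/5}\log(1/\eps))$ checks. The rounds cost at most $\eps^{-\kappa_d-o(1)}$ checks in expectation. The final surveys cost $O(\eps^{-1/2}\log(1/\eps))$ checks. This proves the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

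Consider a planner that succeeds with probability at least $2/3$ and makes at most $n$ checks in expectation, on every instance. Stop it after $20n$ checks. By Markov's inequality it still succeeds with probability at least $0.6$. Apply it to the instances of Lemma~\ref{lem:hard}, on which each check reads at most one bit.

\subsubsection*{Tracing one lane}
Let the bits of lane $1$ be independent and fair, and let all others be zero. Choose $w=C\sqrt\eps$ so that $\eps\le gK/12$. With probability $1-o(1)$ there are at least $K/3$ ones. An $\eps$-optimal path must then enter at least $K/4$ pockets, and all their bits must be $1$. If $20n\le K/8$, at least $K/8$ of these bits are unread. The success probability is then at most $2^{-K/8}+o(1)$. Hence $n=\Omega(\eps^{-1/2})$. This settles $d=2$.

\subsubsection*{Finding the best lane}
Let $d\ge3$, and let $0<\beta\le1/4$ satisfy
\begin{equation}\label{eq:beta}
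\beta^2K\ge8\log(20M),\qquad\eps<g\beta K/2 .
\end{equation}
Under $\PP_0$ all bits are independent and fair. Under $\PP_i$ the bits of lane $i$ have mean $1/2+\beta$ instead. By Hoeffding's inequality, with $\PP_i$-probability at least $0.95$, lane $i$ has at least $(1/2+3\beta/4)K$ ones and every other lane has at most $(1/2+\beta/4)K$.

Let $B_i$ be the event that the output enters lane $i$ and no other lane. These events are disjoint. By Lemma~\ref{lem:hard} and~\eqref{eq:beta}, $\PP_i(B_i)\ge0.55$.

Let $n_i$ be the number of bits read in lane $i$. Each such bit contributes at most $3\beta^2$ to the relative entropy of the planner's observations under $\PP_0$ with respect to $\PP_i$. The chain rule and Pinsker's inequality give
$$
\PP_i(B_i)\le\PP_0(B_i)+\sqrt{\tfrac32\beta^2\,\EE_0[n_i]} .
$$
Averaging over $i$ yields $0.55\le1/M+\sqrt{30\beta^2n/M}$. Hence $n=\Omega(M/\beta^2)$.

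Recall that $M=\Theta(w^{2-d})$ and $gK=\Theta(w^2)$. The choice $\beta=1/4$, $w=C\sqrt\eps$ satisfies~\eqref{eq:beta} and gives $n=\Omega(\eps^{-(d-2)/2})$. The choice $w=\eps^{2/5}$, $\beta=C\sqrt{w\log(1/w)}$ also satisfies~\eqref{eq:beta}, and gives $n=\Omega(\eps^{-2(d-1)/5}/\log(1/\eps))$. \qed

\subsection*{Proof of Theorem~\ref{thm:iid}}

Use polar coordinates $(\rho,\vartheta)$ in the first two variables, and let $y$ denote the other $d-2$. The optimal length is $c_0=2\sqrt3+\pi/3$. Suppose that an $\eps$-optimal path through the samples exists. Take a shortest one, so that no edge is repeated. Its projection onto the first two coordinates has length at least $c_0$. By Minkowski's inequality, $|y|\le C\sqrt\eps$ along the path.

After a reflection in $x_1$ if necessary, the path has a part $\Gamma$ along which $\vartheta$ goes from $-1/4$ to $1/4$. The parts before and after $\Gamma$ each have length at least $c_0/2-1/4$. Indeed, the projection of either part and its mirror image in the bounding ray join two points with $\rho=2$ whose angles differ by $\pi-1/2$. A free path between such points has length at least $c_0-1/2$. So $\Gamma$ has length at most $1/2+\eps$.

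With respect to arc length, $\vartheta'\le\sqrt{1-|y'|^2}/\rho$. Therefore
$$
c\int_\Gamma\big(\rho^2-1+|y'|^2\big)\le\int_\Gamma(1-\vartheta')\le\eps .
$$
By Markov's inequality, the straight pieces of $\Gamma$ on which $\rho^2-1+|y'|^2$ has mean at most $C\eps$ have total length at least $1/4$. On such a piece, $\rho^2-1$ is a nonnegative quadratic polynomial with leading coefficient $1-|y'|^2\ge1/2$. So the piece has length at most $C\sqrt\eps$, it satisfies $\rho-1\le C\eps$ throughout, and $y$ changes along it by at most $C\eps$. There are thus $\Omega(\eps^{-1/2})$ such pieces, and all but two of them join two samples.

A given ordered pair of samples forms such a piece with probability at most
$$
C\big(\eps\cdot\eps^{(d-2)/2}\big)\big(\eps\cdot\eps^{1/2}\cdot\eps^{d-2}\big)=C\eps^{(3d-1)/2}.
$$
The first factor locates the first sample, and the second locates the other one relative to it. By Markov's inequality, $\Omega(\eps^{-1/2})$ such pairs exist with probability at most $Cn^2\eps^{3d/2}$. \qed

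\end{document}
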